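\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\lp}{\lessapprox}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Exact Learning Coefficients and Fisher Information
for Simple ReLU Networks with Unknown Hidden Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the learning coefficient, that is, the coefficient of $\log n$
in the Bayes redundancy, of bias-free 2-layer ReLU networks with Gaussian
input. The formula covers every input dimension $d\ge2$, every output
dimension, every width, and every true network with non-parallel units.
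It has two branches. In one, the posterior switches the surplus units off.
In the other, it gathers them within an angle $n^{-1/3+o(1)}$ of the true
units. We also locate the sample size at which the index of resolvability
of a wide network stops following the spectrum of the neural tangent kernel.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Our subject is the Bayes code length of bias-free 2-layer ReLU networks
in which the weights of both layers are unknown. The network has $d\ge2$
inputs, $m$ hidden units and $q$ outputs. The input and the noise are
standard Gaussian, and the hidden weights have the prior $N(0,1/m)$.
The data come from a network with $m_0\le m$ units, so that $h=m-m_0$
units are surplus.

If the hidden weights are drawn once and frozen, the model is a linear
regression. Its Fisher information matrix was studied by \citet{TIT23} and
\citet{HTT25}, who showed that a few eigenspaces carry about $97.7\%$ of
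the trace. \citet{TTMMHN25} identified the corresponding eigenfunctions of
the neural tangent kernel (NTK), using the fact that the Fisher information
is the NTK evaluated at the hidden weights. These results explain why such
a network is statistically much smaller than its parameter count suggests.
We ask for its statistical size when the hidden weights are learned too.

The model is then singular. For a regular model the Bayes redundancy grows
as half the dimension times $\log n$ \citep{CB90}. For a singular model,
half the dimension is replaced by the learning coefficient $\lambda$
\citep{W09}. Exact values are known for reduced rank regression
\citep{AW05}, for deep linear networks \citep{A24}, and in special cases
of analytic activations; see \citet{G26} for polynomial networks. For ReLU
networks, \citet{NW23} gave an upper bound, which is the one used in the
recent work of \citet{WY26}, and \citet{A25} studied ReLU units by means of
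the results for linear models. To our knowledge, the exact value was not
known for a network with surplus units whose kinks move through the support
of the input. The Kullback-Leibler divergence is not analytic in that case,
so the standard resolution of singularities does not apply directly.

We prove that, for $m_0\ge1$,
\[
2\lambda=m_0(d+q-1)
+\min\Bigl\{qh,\ \frac{2(d-1)h+\rho(q-1,d-1,h)}{3}\Bigr\},
\]
where $\rho$ is an explicit integer, equal to $(q-1)(d-1)$ for large $h$.
A similar formula holds for $m_0=0$. The denominator $3$ comes from a
cubic singularity of the Fisher information at parallel units, which lies
in the $2.3\%$ of the kernel that the leading eigenspaces leave out.
We further describe the posterior in each branch of the minimum, and we
connect the formula with the NTK by letting $m$ grow with $n$.
The consequences and the limits of these results are the topic of
Section~\ref{sec:implication}.

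\section{Preliminaries}

Subsection~\ref{sec:model} fixes the model. Subsection~\ref{sec:fisher}
recalls what we need about the Fisher information and the NTK, and
Subsection~\ref{sec:redundancy} defines the quantities to be evaluated.

Vectors are rows, and $|\cdot|$ is the Euclidean norm of a vector or the
Frobenius norm of a matrix. We write $\angle(w,w')\in[0,\pi/2]$ for the
angle between the lines spanned by $w$ and $w'$, and $d'=d-1$. The letters
$c$ and $C$ stand for positive constants which may change from line to line.

\subsection{The network}\label{sec:model}

Let $\theta=(W,V)\in\R^{d\times m}\times\R^{m\times q}$. Write $w_i^T$ for
the $i$th column of $W$ and $v_i$ for the $i$th row of $V$. With
$\phi(z)=\max\{z,0\}$, the model is
\[
y=f_\theta(x)+\text{noise},\qquad
f_\theta(x)=\phi(xW)V=\sum_{i=1}^m\phi(xw_i^T)v_i .
\]
Here $x\sim p_X=N(0,I_d)$, and the noise is $N(0,I_q)$ and independent of
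$x$. The conditional density of $y$ is $p_\theta(y|x)$. Under the prior
$\Pi$, all entries are independent, those of $W$ being $N(0,1/m)$ and
those of $V$ being $N(0,1)$.

The data $(x^n,y^n)$ are $n$ independent samples from the density $p^*$
given by
\[
f^*(x)=\sum_{j=1}^{m_0}\phi(xw_j^{*T})v_j^* .
\]
We assume that all $w_j^*$ and $v_j^*$ are nonzero and that
$\angle(w_j^*,w_l^*)>0$ for $j\ne l$. The case $m_0=0$ means $f^*=0$.
With $\|f\|^2=\E|f(x)|^2$, the Kullback-Leibler divergence from $p^*$ to
$p_\theta$ is $\|f_\theta-f^*\|^2/2$.

\subsection{Fisher information matrix and NTK}\label{sec:fisher}

Put $X_i(x)=\phi(xw_i^T)$. For a fixed $W$, the Fisher information matrix
of each column of $V$ is $J=J(W)$ with $J_{ij}=\E[X_iX_j]$. The NTK of the
output layer is $k(x,x')=\E[\phi(xZ^T)\phi(x'Z^T)]$ with $Z\sim N(0,I_d)$,
and $K$ is its integral operator on $L^2(p_X)$. As observed by
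\citet{TTMMHN25}, $J_{ij}=k(w_i,w_j)$, and $J$ has the same nonzero
eigenvalues as $K_m=\sum_iX_i\otimes X_i$. Under the prior, $\E K_m=K$.

Let $\mu$ be the uniform probability measure on the unit sphere. For a
spherical harmonic $Y$ of even degree $l$ and a unit vector $u$, the
Funk-Hecke formula gives \citep{Groemer,Bach17}
\begin{equation}\label{eq:funk}
\int|xu^T|\,Y(x)\,\mu(dx)=c_lY(u),\qquad
|c_l|=\frac{\Gamma(\frac d2)\,|\Gamma(\frac{l-1}2)|}
{2\pi\,\Gamma(\frac{l+d+1}2)}\asymp(1+l)^{-(d+2)/2}.
\end{equation}
The nonzero eigenvalues of $K$ are $1/4$, on the linear functions, and
$d^2c_l^2/4$ for even $l$, with multiplicity of order $(1+l)^{d-2}$.
Summing over $l$, we get
\begin{equation}\label{eq:Lambda}
\Lambda(n):=\log\det(I+nK)\asymp n^{(d-1)/(d+2)}\qquad(n\ge1).
\end{equation}

\subsection{Bayes redundancy}\label{sec:redundancy}

The redundancy of the Bayes code, also called the expected normalized
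free energy, is
\[
R_n=\E\log\frac{p^*(y^n|x^n)}{\int p_\theta(y^n|x^n)\,\Pi(d\theta)} .
\]
It is the sum of the Bayes generalization errors for the sample sizes
$0,\dots,n-1$. The learning coefficient is
$\lambda=\lim_{n\to\infty} R_n/\log n$. We also use
\[
\Vol(\epsilon)=\Pi\{\|f_\theta-f^*\|\le\epsilon\},\qquad
\bar R_n=-\log\int e^{-n\|f_\theta-f^*\|^2/2}\,\Pi(d\theta).
\]
The latter is a form of the Bayesian index of resolvability \citep{B98}.
The map $\ell\mapsto\log\int e^\ell d\Pi$ is convex, so Jensen's
inequality gives $R_n\le\bar R_n$.

\section{Findings}

For nonnegative integers $a,b,c$, let
\begin{equation}\label{eq:rho}
\rho(a,b,c)=\min_{t\in\{0,1,\dots,\min(b,c)\}}\{(b-t)(c-t)+at\}.
\end{equation}
This is twice the learning coefficient of reduced rank regression at the
zero matrix \citep{AW05}. Minimizing the quadratic in $t$ gives
\[
\rho(a,b,c)=\Bigl\lceil\frac{2ab+2bc+2ca-a^2-b^2-c^2}{4}\Bigr\rceil
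\]
if no argument exceeds the sum of the other two. Otherwise $\rho$ is the
product of the two smallest arguments. Thus $\rho$ is symmetric. By
\eqref{eq:rho} it is concave and nondecreasing in $a$, and hence in each
argument. It vanishes if one argument does, and $\rho(a,b,c)\le bc$.

The following is the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $q\ge1$, $m\ge1$, $0\le m_0\le m$ and $h=m-m_0$.
If $m_0\ge1$, define $\lambda$ by
\begin{equation}\label{eq:lambda1}
2\lambda=m_0(d+q-1)
+\min\Bigl\{qh,\ \frac{2(d-1)h+\rho(q-1,d-1,h)}{3}\Bigr\}.
\end{equation}
If $m_0=0$, define it by
\begin{equation}\label{eq:lambda0}
2\lambda=\min\Bigl\{qm,\ dm,\
q+\frac{2(d-1)(m-1)+\rho(q,d-1,m-1)}{3}\Bigr\}.
\end{equation}
Then, for all small $\epsilon$ and all large $n$,
\begin{gather}
c\,\epsilon^{2\lambda}\le\Vol(\epsilon)
\le C\epsilon^{2\lambda}\bigl(\log(1/\epsilon)\bigr)^C,\label{eq:vol}\\
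\lambda\log n-C\log\log n\le R_n\le\bar R_n\le\lambda\log n+C,
\label{eq:red}
\end{gather}
where the constants depend on $d,q,m$ and $f^*$.
\end{theorem}

Subsections~\ref{sec:core} and~\ref{sec:proof1} contain the proof.

\begin{example}
For a single output and $m_0\ge1$,
\[
\lambda=\frac{m_0d+h}{2}\quad(d\ge3),\qquad
\lambda=m_0+\frac h3\quad(d=2).
\]
\end{example}

\begin{example}
Let $d=q=4$, $m_0=1$ and $m=7$, so that there are $56$ parameters.
Making the surplus units exactly zero or exactly parallel to the true one
only shows $2\lambda\le25$. The correct value is $2\lambda=22$.
\end{example}

The two terms of the minimum in \eqref{eq:lambda1} correspond to different
shapes of the posterior. Put
\begin{equation}\label{eq:G}
G_a(j)=\frac{2d'j+\rho(a,d',j)}{3}-qj ,
\end{equation}
so that the second term minus the first is $G_{q-1}(h)$.

\begin{theorem}\label{thm:posterior}
Let $m_0\ge1$, $h\ge1$ and $\eta>0$. The posterior probability of each
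event below tends to $1$ in probability as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $G_{q-1}(h)>0$: at least $h$ units have
$|v_i|\le n^{-1/2+\eta}$.
\item[(b)] If $G_{q-1}(h)<0$: every unit has
$\min_j\angle(w_i,w_j^*)\le n^{-1/3+\eta}$.
\item[(c)] If $G_{q-1}(h)<0$, $q\ge2$ and $h\ge|d-q|+2$: a single true
unit is the nearest one, in angle, for $h+1$ of the units.
\end{enumerate}
\end{theorem}

This is proved in Subsection~\ref{sec:proof2}.

So far the width was fixed. The next theorem lets it grow. Put
\[
n_m=m^{(d+2)/(d-1)},\qquad
\lambda_\infty=\min\Bigl\{\frac q2,\ \frac{d-1}{3}\Bigr\}.
\]
By Theorem~\ref{thm:main}, $\lambda/m\to\lambda_\infty$ as $m\to\infty$.

\begin{theorem}\label{thm:wide}
Fix $d$, $q$ and $f^*$, and let $m,n\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that $n/n_m\to0$. If $f^*\ne0$, suppose also that
$n/\sqrt{n_m}\to\infty$. Then
\[
\bar R_n=(1+o(1))\,\frac q2\log\det(I+nK).
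\]
\item[(b)] Suppose that $n/n_m\to\infty$. Then
\[
\bar R_n=(1+o(1))\,\lambda_\infty\,m\log(n/n_m),
\]
whereas $\E\log\det(I+nJ)=m\log(n/n_m)+O(m)$.
\end{enumerate}
\end{theorem}

This is proved in Subsection~\ref{sec:proof3}.

\section{Relation Between Learning Coefficient and Fisher Information}

The index of resolvability is essentially a negative moment of the
Fisher determinant. Define
\[
\Phi_n=-\log\E\det(I+nJ)^{-q/2},
\]
where the expectation is over the prior of $W$.

\begin{proposition}\label{prop:det}
If $f^*=0$, then $\bar R_n=\Phi_n$. In general,
\[
\Phi_n\le\bar R_n\le\Phi_{n+1}+C(\sqrt m+\log n),
\]
where $C$ does not depend on $m$ or $n$.
\end{proposition}

{\it Proof:}
For fixed $W$, the integral over $V$ is Gaussian. It equals
$\det(I+nJ)^{-q/2}$ times
$\exp(-\frac12\min_V\{n\|f_\theta-f^*\|^2+|V|^2\})$.
This gives the equality and the lower bound.

For the upper bound, confine $(w_j,v_j)$, $j\le m_0$, to the ball of
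radius $(nm)^{-2}$ around $(m^{-1/4}w_j^*,m^{1/4}v_j^*)$. This event has
probability at least $e^{-C(\sqrt m+\log n)}$, and on it these units
reproduce $f^*$ with error $O(n^{-2})$. If $f'$ is the sum of the other
units, then $n\|f_\theta-f^*\|^2\le(n+1)\|f'\|^2+C$. Integrate over those
units, and note that a principal minor of $I+(n+1)J$ is at most the whole
determinant. \qed

\medskip
We therefore need to know how often $J$ is nearly singular. If $\vartheta$
is the angle between the vectors $w$ and $w'$, the closed form of
\citet{CS09} reads
\[
k(w,w')=\frac{ww'^T}{2}
+\frac{|w||w'|}{2\pi}(\sin\vartheta-\vartheta\cos\vartheta).
\]
The first term has rank $d$, and the second is of order $\vartheta^3$.
So for units in a cap of radius $\delta$, the matrix $J$ is that of a
linear network up to $O(\delta^3)$. The first lemma below states this for
functions. The second is a converse, which holds for arbitrary
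configurations. Its proof is the bump function argument known from local
nondeterminism of Gaussian fields \citep{Pitt}.

\begin{lemma}\label{lem:wedge}
If the vectors $w$ and $e$ make the angle $\vartheta$, then
\[
\bigl\|\phi(xw^T)-xw^T\,1\{xe^T>0\}\bigr\|\le|w|\vartheta^{3/2}.
\]
\end{lemma}

{\it Proof:}
The difference equals $|xw^T|$ where $xw^T$ and $xe^T$ have opposite
signs, and vanishes where they have the same sign. In polar coordinates
on a plane containing $w$ and $e$, its squared norm is
$(2/\pi)|w|^2\int_0^\vartheta\sin^2s\,ds$. \qed

\begin{lemma}\label{lem:isolate}
Let $g(x)=\sum_{i\in\mathcal I}\phi(xw_i^T)v_i$ be a finite sum with all
$w_i\ne0$. Let $S\subset\mathcal I$, $0<\delta\le1$ and a unit vector $e$
satisfy $\angle(w_i,e)\le\pi/4$ and $\angle(w_i,w_j)\ge\delta$ for all
$i\in S$ and $j\notin S$. Then
\[
\Bigl|\sum_{i\in S}\sgn(w_ie^T)\,w_i^Tv_i\Bigr|\le C\delta^{-3/2}\|g\|,
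\]
where $C$ depends only on $d$ and the cardinality of $S$.
\end{lemma}

{\it Proof:}
Write $\bar w_i=w_i/|w_i|$ and $s=(d+2)/2$. Let $\chi$ be a smooth even
function on the sphere with harmonic components $\chi_l$, and put
$\psi=2\sum_l\chi_l/c_l$. Since $\phi(z)=(z+|z|)/2$ and $\psi$ is even,
\eqref{eq:funk} gives $\int\phi(xw_i^T)\psi(x)\mu(dx)=|w_i|\chi(\bar w_i)$.
It also bounds $\|\psi\|_{L^2(\mu)}$ by a constant times the Sobolev norm
$\|\chi\|_{H^s}$. By homogeneity $\|g\|^2=d\int|g|^2d\mu$. Hence
\begin{equation}\label{eq:test}
\Bigl|\sum_{i\in\mathcal I}|w_i|\chi(\bar w_i)v_i\Bigr|
=\Bigl|\int g\psi\,d\mu\Bigr|\le C\|\chi\|_{H^s}\|g\|.
\end{equation}

Fix a smooth function $\zeta$ with $\zeta(0)=1$ and $\zeta=0$ on
$[1,\infty)$, and a smooth odd function $\zeta_1$ equal to $1$ on
$[1/2,1]$. For a coordinate $u_\alpha$ of $u$, take
\[
\chi(u)=u_\alpha\,\zeta_1(ue^T)
\biggl(1-\prod_{i\in S}\Bigl(1-\zeta\Bigl(
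\frac{1-(u\bar w_i^T)^2}{\sin^2\delta}\Bigr)\Bigr)\biggr).
\]
This function is even. The last factor is $1$ at $\bar w_i$ for $i\in S$
and $0$ at $\bar w_j$ for $j\notin S$. So the sum in \eqref{eq:test} is
the $\alpha$th row of the matrix in the statement.

The support of $\chi$ has measure $O(\delta^{d-1})$, and its derivatives
of order $r$ are $O(\delta^{-r})$. Thus
$\|\chi\|_{H^r}\le C\delta^{(d-1)/2-r}$ for even integers $r\ge0$.
H\"older's inequality for the harmonic expansion extends this to $r=s$,
where the exponent is $-3/2$. \qed

\section{Implication of the Learning Coefficient}\label{sec:implication}

A regular count of parameters, after removing the scaling symmetry, would
charge $(d+q-1)/2$ times $\log n$ for each unit. Theorem~\ref{thm:main}
says that only the true units pay this price. A surplus unit either gives
up its output weight, at the price $q/2$, or joins a true unit. Joining
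exactly would cost $(d-1)/2$. However, the nonlinear effect of an angle
$\delta$ has squared norm $\delta^3$, which $n$ samples cannot detect when
$\delta\le n^{-1/3}$. This lowers the price to $(d-1)/3$. The linear
effects of the displaced units must still cancel. That is a reduced rank
regression problem at the relative precision $n^{-1/6}$, and it produces
the term $\rho/3$ in \eqref{eq:lambda1}.

The alternative in Theorem~\ref{thm:posterior} resembles the one between
emptying and merging components of an overfitted mixture \citep{RM11}.
There it is decided by a hyperparameter of the prior. Here it is decided
by the architecture: for large $h$, the units merge exactly when
$3q>2(d-1)$. The concavity of $\rho$ then favors placing all surplus units
at the same true unit.

Theorem~\ref{thm:wide} delimits the role of the NTK. The quantity
$\Lambda(n)$ is of the order of the number of NTK eigenvalues above $1/n$,
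and $n_m$ is the sample size at which this number reaches the order of the
width. For $f^*=0$, the NTK spectrum gives the leading term of $\bar R_n$
below $n_m$, even though the hidden weights are learned. Above $n_m$, the
frozen model pays $q/2$ per unit and the full model pays $\lambda_\infty$.
So learning the hidden layer lowers the leading term exactly when
$3q>2(d-1)$. \citet{W26} makes a related comparison between fixed and
learned hidden layers in a different setting.

Some questions remain. We do not determine the coefficient of
$\log\log n$, and we exclude true networks with opposite units.
Theorem~\ref{thm:wide} concerns $\bar R_n$, so for growing width it only
bounds $R_n$ from above. Finally, the absence of biases matters. With a
bias, a surplus unit can be made inactive on practically all inputs, and
\citet{NW23} obtain a bound which does not depend on the width.

\section{Proofs of the main results}

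In the first three subsections, $d,q,m$ and $f^*$ are fixed and $\epsilon$
is small. Put $L=\lceil\log(1/\epsilon)\rceil$ and
$\mathcal G=\{0,1/L,2/L,\dots,1\}$. We write $A\lp B$ for $A\le CL^CB$.
Splitting a set into $\lp1$ pieces does not affect bounds of this kind.
By the properties of $\rho$, the function $G_a$ in \eqref{eq:G} is concave
with $G_a(0)=0$, and hence subadditive. Also $G_q\ge G_{q-1}$.

\subsection{A volume estimate}\label{sec:core}

The next lemma contains a weighted version of the upper volume bound
behind the result of \citet{AW05}.

\begin{lemma}\label{lem:core}
Let $\epsilon\le\tau\le1$, let $\gamma_1,\dots,\gamma_r\in\mathcal G$, and
put $N_s=\#\{i:\gamma_i>s\}$. Let $P$ be an orthogonal projection of rank
$a$ on $\R^q$. The set of
$(z_i,u_i)_{i=1}^r\in(\R^{d'}\times\R^q)^r$ with
\begin{equation}\label{eq:box}
|u_i|\lp\tau^{1-\gamma_i},\qquad|z_i|\lp\tau^{2\gamma_i/3},\qquad
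\Bigl|\sum_iz_i^Tu_iP\Bigr|\lp\tau
\end{equation}
has Lebesgue measure $\lp\tau^{\,qr+\int_0^1G_a(N_s)ds}$.
\end{lemma}

{\it Proof:}
We may assume $r\ge1$. Put $u_i=\tau^{1-\gamma_i}\hat u_i$ and
$z_i=\tau^{2\gamma_i/3}\hat z_i$. Since $\sum_i\gamma_i=\int_0^1N_sds$,
the Jacobian is $\tau$ to the power $qr+(2d'/3-q)\int_0^1N_sds$.
Let $Y$ be the $r\times d'$ matrix with rows $\tau^{-\gamma_i/3}\hat z_i$.
Let $B$ be the $r\times a$ matrix whose rows are the coordinates of
$\hat u_iP$ in an orthonormal basis of the range of $P$. The conditions
become
\[
|\hat u_i|\lp1,\qquad|\hat z_i|\lp1,\qquad|Y^TB|\lp1 .
\]
It remains to show that this set has measure
$\lp\tau^{\frac13\int_0^1\rho(a,d',N_s)ds}$.

Apply Gaussian elimination with complete pivoting to $Y$. Outside a null
set there are $\min(r,d')$ nonzero pivots. There are finitely many choices
for their positions, so we relabel rows and columns and assume that the
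$j$th pivot $p_j$ is at $(j,j)$. That is, $Y^{(1)}=Y$, the entry
$p_j=Y^{(j)}_{jj}$ is the largest of $Y^{(j)}$ in absolute value, and
\[
Y^{(j+1)}_{il}=Y^{(j)}_{il}-Y^{(j)}_{ij}Y^{(j)}_{jl}/p_j\qquad(i,l>j).
\]
Each step at most doubles the largest absolute entry of each row.
Therefore $|p_{j+1}|\le2|p_j|$ and $|Y^{(j)}_{il}|\lp\tau^{-\gamma_i/3}$.

Put $\kappa_0=1$, and let $\kappa_j$ be the largest element of
$\mathcal G$ with
\[
\kappa_j\le\min(\kappa_{j-1},\gamma_j),\qquad
\tau^{-\kappa_j/3}\le\max(|p_j|,1).
\]
By induction, $|p_j|\lp\tau^{-\kappa_j/3}$. There are $\lp1$ possible
sequences $(\kappa_j)$, and we fix one. Put $T_s=\#\{j\ge1:\kappa_j>s\}$.
The rows $1,\dots,T_s$ have $\gamma_i>s$, so $T_s\le\min(N_s,d')$.

The map $Y\mapsto(Y^{(\min(i,l))}_{il})_{i,l}$ preserves measure, because
it adds to each entry a function of the entries with smaller $\min(i,l)$.
Its $(i,l)$ coordinate is
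$\lp\tau^{-\min(\gamma_i,\kappa_{\min(i,l)})/3}$. Returning from $Y$ to
$\hat z$, we see that the admissible $\hat z$ have measure
$\lp\tau^{E/3}$, where
\[
E=\sum_{i,l}\max\{\gamma_i-\kappa_{\min(i,l)},0\}
=\int_0^1(N_s-T_s)(d'-T_s)\,ds .
\]

Now fix $Y$. Its leading minor of order $T_0$ is $p_1\cdots p_{T_0}$,
whose absolute value is at least $\tau^{-\sum_j\kappa_j/3}$. In a column of
$B$, fix all but the first $T_0$ entries. The condition $|Y^TB|\lp1$
confines these entries to a set of measure $\lp\tau^{\sum_j\kappa_j/3}$.
There are $a$ columns and $\sum_{j\ge1}\kappa_j=\int_0^1T_sds$. So the
total exponent is
\[
\frac13\int_0^1\{(N_s-T_s)(d'-T_s)+aT_s\}\,ds
\ge\frac13\int_0^1\rho(a,d',N_s)\,ds,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

Steps 1--3 prove the upper bound in \eqref{eq:vol}. The prior density is
bounded, and $\Pi\{|\theta|>L\}$ is smaller than any power of $\epsilon$.
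So it suffices to bound the Lebesgue measure of
\[
\Omega=\{\theta:|\theta|\le L,\ \|f_\theta-f^*\|\le\epsilon\}.
\]
Outside a null set, the $w_i$ and $w_j^*$ span $m+m_0$ distinct lines.
Lemma~\ref{lem:isolate} will be applied to $g=f_\theta-f^*$.

\medskip
{\it Step 1: clusters and trees.}
Fix $\delta_0>0$ such that $(m+m_0)\delta_0$ is smaller than $1/10$ and
than all angles between true lines. Join two of the $m+m_0$ lines if their
angle is at most $\delta_0$, and call the connected components clusters.
A cluster contains at most one true line. We call it true if it contains
one, and free otherwise.

The axis of a true cluster with true unit $(w^*,v^*)$ is $e=w^*/|w^*|$.
The axis $e$ of a free cluster is taken from a fixed finite net of the
sphere, within angle $1/5$ of all its lines. For a unit $i$ of the model
in the cluster, write
\[
\hat w_i=\sgn(w_ie^T)w_i=t_ie+y_i,\qquad y_i\perp e,\qquad\xi_i=y_i/t_i .
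\]
Then $t_i>0$ and $|\xi_i|\le1$. The true line has $\xi=0$.
Lemma~\ref{lem:isolate} with $\delta=\delta_0$ gives
\begin{equation}\label{eq:whole}
\sum_i\hat w_i^Tv_i=w^{*T}v^*+O(\epsilon),
\end{equation}
where $i$ runs over the units of the model in the cluster, and
$w^{*T}v^*$ is read as $0$ for a free cluster. In particular, every true
cluster contains such a unit.

Suppose that these units are arranged in a rooted tree. Label the root
$0$ and the others $1,\dots,r$. Let $p(i)$ be the parent of $i$, and let
$S_i$ consist of $i$ and its descendants. Define
\begin{equation}\label{eq:coords}
u_i=\frac1{t_i}\sum_{j\in S_i}t_jv_j,\qquad
z_i=t_i(\xi_i-\xi_{p(i)}),
\end{equation}
the latter for $i\ge1$. For fixed $(t_i)$, the change of variables from
$(y_i,v_i)_i$ to $(y_0,u_0,(z_i,u_i)_{i\ge1})$ is triangular with unit
diagonal, so it preserves measure. Telescoping $\xi_j-\xi_0$ along the
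path to the root gives
\begin{equation}\label{eq:telescope}
\sum_{i=0}^r\hat w_i^Tv_i=\hat w_0^Tu_0+\sum_{i=1}^rz_i^Tu_i .
\end{equation}

We claim that the tree can be chosen so that $t_j\lp t_i$ for
$j\in S_i$, and
\begin{equation}\label{eq:edge}
t_i|u_i|\,|\xi_i-\xi_{p(i)}|^{3/2}\lp\epsilon\qquad(i\ge1).
\end{equation}
In a true cluster we claim also that $1/t_0\lp1$ and
$|\xi_0|\le C\epsilon^{2/3}$.

Start with the lines of the cluster as singleton groups, and repeatedly
merge the two groups at the smallest angular distance. The leader of a
group is the true line if it is present, and otherwise the unit with the
largest $t_i$. At a merge at distance $\delta\le\delta_0$, make the leader
$i$ that loses its position a child of the new leader. The old group of
$i$ is $S_i$. It contains no true line and is at distance at least
$\delta$ from all other lines. So Lemma~\ref{lem:isolate} gives
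$t_i|u_i|\le C\delta^{-3/2}\epsilon$. The merge distances do not decrease,
so the new group has diameter at most $(m+m_0)\delta$, and
$|\xi_i-\xi_{p(i)}|\le C\delta$. This proves \eqref{eq:edge} with the
right side $C\epsilon$. Clearly $t_j\le t_i$ for $j\in S_i$, and so
$|u_i|\lp1$. The claim follows for a free cluster.

In a true cluster, the tree just built is rooted at the true line. By
\eqref{eq:whole}, the sum of $t_iu_i$ over its children is
$|w^*|v^*+O(\epsilon)$. Hence some child, which we label $0$, has
$t_0|u_0|\ge c$. It satisfies $1/t_0\lp1$ and $|\xi_0|\le C\epsilon^{2/3}$.
Remove the true line and attach its other children to $0$. This does not
change $u_i$ for $i\ge1$. It changes $\xi_{p(i)}$ by at most
$C\epsilon^{2/3}$, which preserves \eqref{eq:edge} because
$t_i|u_i|\lp1$. The claim is proved.

\medskip
{\it Step 2: the measure contributed by a cluster.}
There are finitely many choices of clusters, axes, signs and trees, and we
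fix one. The conditions derived below for different clusters involve
disjoint variables, so the resulting bounds multiply.

Consider a true cluster and fix $(t_i)$. The $e$ component of
\eqref{eq:whole} and \eqref{eq:telescope} is
$t_0u_0=|w^*|v^*+O(\epsilon)$. It confines $u_0$ to a set of measure
$\lp\epsilon^q$. The component orthogonal to $e$ then gives
\begin{equation}\label{eq:dipole}
|w^*|\,\xi_0^Tv^*+\sum_{i\ge1}z_i^Tu_i=O(\epsilon).
\end{equation}
Given $(z_i,u_i)_{i\ge1}$, this confines $y_0$ to a set of measure
$\lp\epsilon^{d'}$. Let $P$ be the projection onto the orthogonal
complement of $v^*$, which has rank $q-1$. With $\tau=\epsilon$,
\eqref{eq:edge} and \eqref{eq:dipole} imply
\begin{equation}\label{eq:reduced}
|z_i|\lp1,\quad|u_i|\lp1,\quad|u_i||z_i|^{3/2}\lp\tau,\quad
\Bigl|\sum_{i\ge1}z_i^Tu_iP\Bigr|\lp\tau .
\end{equation}
Let $\gamma_i$ be the largest element of $\mathcal G$ with
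$\tau^{1-\gamma_i}\le\max(|u_i|,\tau)$. Then \eqref{eq:reduced} implies
\eqref{eq:box}. By Lemma~\ref{lem:core}, for given $(\gamma_i)$ and
uniformly in $(t_i)$, the cluster contributes a factor $\lp\epsilon^{E}$
with
\begin{equation}\label{eq:Etrue}
E=d+q-1+qr+\int_0^1G_{q-1}(N_s)\,ds .
\end{equation}

Consider next a free cluster. Let $\sigma$ be the largest element of
$\mathcal G$ with $t_0\le L\epsilon^\sigma$, and put
$\tau=\epsilon^{1-\sigma}$. Divide all $t_i$, $y_0$ and $z_i$ by
$\epsilon^\sigma$. The Jacobian is $\epsilon^{\sigma d(r+1)}$, and the new
variables are $\lp1$. If $\sigma<1$, the original $t_0$ is at least
$c\epsilon^\sigma$. In that case \eqref{eq:whole}, \eqref{eq:telescope}
and \eqref{eq:edge} give $|u_0|\lp\tau$, together with \eqref{eq:reduced}
for the new variables and $P=I$. Define $\gamma_i$ as before. For given
$\sigma$ and $(\gamma_i)$, the cluster contributes $\lp\epsilon^E$ with
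\begin{equation}\label{eq:Efree}
E=\sigma d(r+1)+(1-\sigma)\Bigl(q(r+1)+\int_0^1G_q(N_s)\,ds\Bigr).
\end{equation}
For $\sigma=1$ this follows from the Jacobian alone.

We have split $\Omega$ into $\lp1$ pieces, each of measure
$\lp\epsilon^{\sum E}$, where the sum is over its clusters.

\medskip
{\it Step 3: every piece has $\sum E\ge2\lambda$.}
Let $m_0\ge1$. If $h=0$, all clusters are true with $r=0$, and
$\sum E=2\lambda$. Let $h\ge1$ and put $\omega=G_{q-1}(h)/h$. By
concavity,
\[
G_q(j)\ge G_{q-1}(j)\ge\omega j\qquad(0\le j\le h).
\]
Since $\rho(q-1,d',h)\le d'h$, we also have $d\ge q+\omega+1$. Let $h'$ be
the number of surplus units of a cluster, that is, $r$ for a true cluster
and $r+1$ for a free one. These numbers add up to $h$. We obtain
\begin{align}
E&\ge d+q-1+qh'+\omega\sum_{i=1}^{h'}\gamma_i
&&\text{(true)},\label{eq:lintrue}\\
E&\ge qh'+\sigma(1+\omega)h'+(1-\sigma)\omega\sum_{i=1}^{h'-1}\gamma_i
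&&\text{(free)}.\label{eq:linfree}
\end{align}
Hence $\sum E\ge m_0(d+q-1)+qh+h\min(\omega,0)=2\lambda$.

Let $m_0=0$. By \eqref{eq:Efree}, each cluster has either $E\ge d(r+1)$,
or $E\ge q(r+1)+G_q(j)$ for some $j\le r$. If the former always holds,
then $\sum E\ge dm$. Otherwise let $m'\ge1$ be the number of units in the
remaining clusters. By subadditivity,
\[
\sum E\ge d(m-m')+qm'+G_q(j)\qquad\text{for some }0\le j\le m'-1 .
\]
The right side is concave in $(m',j)$, so it is smallest at one of the
vertices $(1,0)$, $(m,0)$ and $(m,m-1)$. The first value is at least
$\min(dm,qm)$, and the other two appear in \eqref{eq:lambda0}. The upper
bound in \eqref{eq:vol} follows.

\medskip
{\it Step 4: the lower bound in \eqref{eq:vol}.}
We construct subsets of a fixed bounded set on which
$\|f_\theta-f^*\|=O(\epsilon)$. The prior density is bounded below there,
so it suffices to bound their Lebesgue measures.

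Take $r+1$ units with $w_i=\hat w_i$ and $t_i\in[1,2]$. Use the
coordinates \eqref{eq:coords} for the tree in which $p(i)=0$ for all $i$.
Let $P$ have rank $a$, and put $z_i=\epsilon^{2/3}\hat z_i$. The points
$(\hat z_i,u_i)_{i\ge1}$ such that the $\hat z_i$ span a space of
dimension $t$ and $\sum_i\hat z_i^Tu_iP=0$ form a submanifold of
codimension $(r-t)(d'-t)+at$. Choose the best $t$ and take the
$\epsilon^{1/3}$-neighborhood of a bounded open piece of this submanifold.
We obtain a bounded set of $(z_i,u_i)_{i\ge1}$ of measure at least
$c\epsilon^{(2d'r+\rho(a,d',r))/3}$ on which
\[
z_i=O(\epsilon^{2/3}),\qquad\sum_{i\ge1}z_i^Tu_iP=O(\epsilon).
\]

To represent a true unit, let $e$ and $P$ be as for a true cluster. Choose
$u_0$ within $\epsilon$ of $|w^*|v^*/t_0$. Choose $\xi_0$ within
$\epsilon$ of the value that cancels the $v^*$ component of the left side
of \eqref{eq:dipole}. Then all $\xi_i$ are $O(\epsilon^{2/3})$, and
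\eqref{eq:telescope} gives $\sum_iw_i^Tv_i=w^{*T}v^*+O(\epsilon)$. By
Lemma~\ref{lem:wedge}, the units represent the true unit with error
$O(\epsilon)$. The measure obtained is at least $c$ times $\epsilon$ to
the power
\[
d+q-1+\frac{2d'r+\rho(q-1,d',r)}3 .
\]
Use this with $r=h$ for one true unit and $r=0$ for the others.
Alternatively, use $r=0$ for all of them, and require $|v_i|\le\epsilon$
and $|w_i|\le1$ for the remaining $h$ units. These choices give the two
terms in \eqref{eq:lambda1}.

For $m_0=0$, take $r=m-1$, $P=I$, $|u_0|\le\epsilon$ and $|\xi_0|\le1$.
Then $\sum_iw_i^Tv_i=O(\epsilon)$, and all $w_i$ are within angle
$O(\epsilon^{2/3})$ of $w_0$. Lemma~\ref{lem:wedge}, applied in the
direction of $w_0$, gives $\|f_\theta\|=O(\epsilon)$. This yields the third
term in \eqref{eq:lambda0}. The conditions $|V|\le\epsilon$ and
$|W|\le\epsilon$, with the other matrix bounded, yield the first two.
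Thus \eqref{eq:vol} is proved.

\medskip
{\it Step 5: the redundancy.}
The upper bound in \eqref{eq:red} follows from
$\bar R_n\le1/2-\log\Vol(n^{-1/2})$.

For the lower bound, let
$\ell(\theta)=\log(p_\theta(y^n|x^n)/p^*(y^n|x^n))$ and
$\ell^*=\sup_\theta\ell(\theta)\ge0$. Put $g=f_\theta-f^*$. Given $x^n$,
each unit has at most $(n+1)^d$ activation patterns, by Sauer's lemma.
Once all patterns are fixed, $(g(x_1),\dots,g(x_n))$ lies in a linear
subspace of dimension at most $mdq+1$. On this subspace, $\ell$ is at most
half the squared norm of the projected noise. So $2\ell^*$ is bounded by
the maximum of $(n+1)^{dm}$ chi-square variables with bounded degrees of
freedom, and
\begin{equation}\label{eq:sup}
\E\ell^*\le C\log n .
\end{equation}

Put $\beta=1-1/\log n$ and $\epsilon_n=n^{-1/2}\log^4n$. Integrating out
the noise,
\[
\E e^{\beta\ell(\theta)}=\bigl(\E e^{-\beta(1-\beta)|g(x)|^2/2}\bigr)^n\le1 .
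\]
If $|\theta|\le\log n$, then $|g(x)|\le C\log^2n$ for $|x|\le1$. By
homogeneity, $\E[|g(x)|^21\{|x|\le1\}]=c\|g\|^2$. The inequality
$1-e^{-s}\ge s/(1+s)$ then gives
$\E e^{\beta\ell(\theta)}\le\exp(-cn\|g\|^2/\log^5n)$. Hence, for every
measurable set $A$,
\begin{equation}\label{eq:tempered}
\E\int_Ae^{\beta\ell}d\Pi
\le\Pi\bigl(A\cap\{\|g\|\le\epsilon_n\}\bigr)+Ce^{-c\log^2n}.
\end{equation}
Since $e^\ell\le e^{(1-\beta)\ell^*}e^{\beta\ell}$, Jensen's inequality,
\eqref{eq:sup}, \eqref{eq:tempered} and \eqref{eq:vol} give
\[
R_n\ge-(1-\beta)\E\ell^*-\log\E\int e^{\beta\ell}d\Pi
\ge\lambda\log n-C\log\log n .
\]
This finishes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:posterior}}\label{sec:proof2}

We keep the notation above and may assume $\eta<1/4$. On the set
$\{\|g\|\le n^{-1/2}\}$ we have
$\E|\ell(\theta)|\le\sqrt n\|g\|+n\|g\|^2/2\le3/2$. Jensen's inequality for
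the prior conditioned on this set, together with \eqref{eq:vol}, shows that
$(\int e^\ell d\Pi)^{-1}=O_P(n^\lambda)$. By \eqref{eq:sup},
$e^{(1-\beta)\ell^*}=O_P(1)$. In view of \eqref{eq:tempered}, it suffices
to show that each asserted event holds on $\Omega$, with
$\epsilon=\epsilon_n$, outside a set of measure
$\lp\epsilon^{2\lambda+c}$. We call such a set negligible.

(a) Here $\omega>0$. By \eqref{eq:lintrue} and \eqref{eq:linfree},
\[
\sum E-2\lambda\ge\omega\sum_{\text{clusters}}
\Bigl(\sigma+(1-\sigma)\sum_i\gamma_i\Bigr),
\]
where $\sigma=0$ for true clusters. So, outside a negligible set, the sum
on the right is at most $\eta$. Then
$|u_i|\lp\epsilon^{(1-\sigma)(1-\gamma_i)}\le\epsilon^{1-\eta}$ for units
other than roots, and $|u_0|\lp\epsilon^{1-\eta}$ for the roots of free
clusters. Since
\[
v_i=u_i-\sum_{j:\,p(j)=i}(t_j/t_i)u_j,
\]
these $h$ units satisfy $|v_i|\lp\epsilon^{1-\eta}$. For large $n$ this
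implies $|v_i|\le n^{-1/2+\eta}$.

(b) Here $\omega<0$. By \eqref{eq:linfree}, a free cluster has
\[
E\ge(q+\omega)h'+\sigma+(1-\sigma)|\omega| .
\]
So the pieces with a free cluster are negligible. For the other pieces,
\eqref{eq:lintrue} gives $\sum E-2\lambda\ge|\omega|\sum_i(1-\gamma_i)$,
where $i$ runs over all units other than roots. The bound
\eqref{eq:Etrue} is uniform in $(t_i)$, so the part where some $t_i$ is
below $\epsilon^\eta$ is negligible too. Outside a negligible set we
therefore have $t_i\ge\epsilon^\eta$ and $\gamma_i\ge1-\eta$, which give
$t_i|u_i|\ge\epsilon^{2\eta}$. By \eqref{eq:edge} and
$|\xi_0|\le C\epsilon^{2/3}$, every unit has
$|\xi_i|\lp\epsilon^{2(1-2\eta)/3}$. This proves (b).

(c) Let $a\le b$ be the numbers $q-1$ and $d-1$ in increasing order. By
symmetry and \eqref{eq:rho} with $t=a-1$,
\[
\rho(a,b,h)=\rho(h,a,b)\le b-a+1+h(a-1)<ha=h\,\rho(a,b,1).
\]
So the concave function $G_{q-1}$ is not linear on $\{0,\dots,h\}$, and
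$G_{q-1}(j)>\omega j$ for $0<j<h$. Suppose that a true cluster has
$0<h'<h$. For each $s$, either $N_s=h'$ or $N_s\le h'-1$, and in both cases
$G_{q-1}(N_s)\ge\omega h'+c$. By \eqref{eq:Etrue}, such pieces are
negligible. Together with the proof of (b), this shows that one true
cluster contains all surplus units. \qed

\subsection{Proof of Theorem~\ref{thm:wide}}\label{sec:proof3}

Constants are now independent of $m$ and $n$. Under either set of
assumptions, the error term of Proposition~\ref{prop:det} is absent or of
smaller order than the asserted value. So it suffices to evaluate
$\Phi_n$. Jensen's inequality and the concavity of $\log\det$ give
\begin{equation}\label{eq:jensen}
\Phi_n\le\frac q2\,\E\log\det(I+nJ)\le\frac q2\Lambda(n).
\end{equation}

(a) Only the lower bound remains. Fix $0<\eta<1$ and put
$X_i'=X_i1\{m|w_i|^2\le M\}$. The length and the direction of $w_i$ are
independent, so $\sum_i\E[X_i'\otimes X_i']=\tau K$ for a number
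$\tau=\tau(M)$. Choose $M$ so that $\tau\ge1-\eta$. Put
\[
A=I+\eta nK,\qquad Y_i=\sqrt n\,A^{-1/2}X_i',\qquad
Z=\log\det\Bigl(I+\sum_iY_i\otimes Y_i\Bigr).
\]
Comparing Gram matrices shows $Z\le\log\det(I+nJ)$. By rotation
invariance, $\langle X_i,A^{-1}X_i\rangle=|w_i|^2\tr(A^{-1}K)/d$.
Therefore
\[
\|Y_i\|^2\le b:=\frac{M\Lambda(n)}{\eta m},
\]
and $b\to0$ by \eqref{eq:Lambda}.

Let $Z_i$ be $Z$ with the $i$th term omitted. Adding $Y\otimes Y$ to an
operator $B$ increases $\log\det B$ by
$\log(1+\langle Y,B^{-1}Y\rangle)$, which decreases in $B$. Hence
$0\le Z-Z_i\le b$ and $\sum_i(Z-Z_i)\le Z$. Under these two conditions,
the inequality for self-bounding functions
\citep[Theorem~6.12]{BLM} states that
$\log\E e^{s(Z-\E Z)/b}\le(e^s-s-1)\E Z/b$ for all real $s$. With
$s=-qb/2$, it gives
\[
\Phi_n\ge-\log\E e^{-qZ/2}\ge\frac q2\Bigl(1-\frac{qb}4\Bigr)\E Z .
\]

Put $Q=\sum_i\E[Y_i\otimes Y_i]=\tau nKA^{-1}$. Add the terms one at a
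time, and use $\log(1+u)\ge(1-b)u$ for $0\le u\le b$ and the operator
convexity of the inverse. We get
\[
\E Z\ge\frac{1-b}m\sum_{i=0}^{m-1}
\tr\Bigl(Q\Bigl(I+\frac imQ\Bigr)^{-1}\Bigr)
\ge(1-b)\log\det(I+Q).
\]
Finally,
\[
\log\det(I+Q)=\Lambda((\tau+\eta)n)-\Lambda(\eta n)
\ge\bigl(1-C\eta^{(d-1)/(d+2)}\bigr)\Lambda(n).
\]
Since $\eta$ is arbitrary, (a) follows.

(b) Put $T=n/n_m$. We begin with the lower bounds. Let $\delta_i$ be the
minimum of $1$ and the angles $\angle(w_i,w_j)$, $j<i$. By
Lemma~\ref{lem:isolate} with $S=\{i\}$, the squared distance from $X_i$ to
the span of $X_1,\dots,X_{i-1}$ is at least $c|w_i|^2\delta_i^3$. Taking
successive Schur complements,
\[
\det(I+nJ)\ge\prod_{i=1}^m(1+cTU_i),\qquad
U_i=m|w_i|^2\bigl(m^{1/d'}\delta_i\bigr)^3 .
\]
Given $w_1,\dots,w_{i-1}$, the probability of $\delta_i\le s$ is at most
$Cms^{d'}$, and $m|w_i|^2$ is an independent chi-square variable with $d$
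degrees of freedom. Since $d'/3<d/2$, the conditional probability of
$U_i\le u$ is at most $Cu^{d'/3}$. Summing over dyadic ranges of $U_i$
between $1/T$ and $1$ gives
\[
\E\bigl[(1+cTU_i)^{-q/2}\bigm|w_1,\dots,w_{i-1}\bigr]
\le CT^{-\lambda_\infty}\log T .
\]
Hence $\Phi_n\ge m(\lambda_\infty\log T-\log\log T-C)$. The same tail bound
gives $\E\log U_i\ge-C$, so $\E\log\det(I+nJ)\ge m\log T-Cm$.

Next, $\det(I+nJ)\le T^m\det(I+n_mJ)$ and $\Lambda(n_m)=O(m)$. By
\eqref{eq:jensen}, we have $\E\log\det(I+nJ)\le m\log T+Cm$ and
$\Phi_n\le(q/2)m\log T+Cm$.

It remains to prove an upper bound with $d'/3$ in place of $q/2$. Write
$w=(t,y)$ and $x=(x_1,x')$ in $\R\times\R^{d'}$. Let $W'$ have the prior
law conditioned on $|y_i|\le t_i$ for all $i$. Each of these conditions has
a fixed probability $c_0>0$. Put $\delta=T^{-1/3}$ and
$D=\mathrm{diag}(1,\delta,\dots,\delta)$. The law of $DW'$ has density at
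most $(c_0\delta^{d'})^{-m}$ with respect to the prior. Therefore
\begin{equation}\label{eq:squeeze}
\Phi_n\le\frac{d'}3m\log T+Cm+\frac q2\,\E\log\det(I+nJ(DW')).
\end{equation}

Let $v\in\R^m$ satisfy $W'v^T=0$, and put $g(x)=\phi(xW')v^T$. If
$|x_1|>|x'|$, the units are all active or all inactive, so $g(x)=0$. Hence
$|x'|^2\ge|x|^2/2$ on the support of $g$. The function with weights $DW'$
is $\delta g(x_1/\delta,x')$. A change of variable in $x_1$, followed by
the homogeneity of $g$, gives
\[
vJ(DW')v^T\le C\delta^3\int g(x)^2e^{-|x|^2/4}dx\le C\delta^3\,vJ(W')v^T .
\]
This holds on a subspace of codimension at most $d$. By the min-max
principle and $n\delta^3=n_m$,
\[
\log\det(I+nJ(DW'))\le\log\det(I+Cn_mJ(W'))+d\log(1+n|W'|^2).
\]
For the weights $W'$, the mean of $K_m$ is at most $K/c_0$, and
$\E|W'|^2=d$. So the right side has mean at most
$\Lambda(Cn_m)+C\log n=O(m+\log n)$. Since $m+\log n=o(m\log T)$,
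\eqref{eq:squeeze} gives the required bound. \qed

\begin{thebibliography}{99}

\bibitem[Aoyagi(2024)]{A24}
Aoyagi, M., 2024. Consideration on the learning efficiency of
multiple-layered neural networks with linear units.
Neural Networks 172, 106132.

\bibitem[Aoyagi(2025)]{A25}
Aoyagi, M., 2025. Singular learning coefficients and efficiency in
learning theory. arXiv preprint.

\bibitem[Aoyagi and Watanabe(2005)]{AW05}
Aoyagi, M., Watanabe, S., 2005. Stochastic complexities of reduced rank
regression in Bayesian estimation. Neural Networks 18, 924--933.

\bibitem[Bach(2017)]{Bach17}
Bach, F., 2017. Breaking the curse of dimensionality with convex neural
networks. Journal of Machine Learning Research 18(19), 1--53.

\bibitem[Barron(1998)]{B98}
Barron, A.R., 1998. Information-theoretic characterization of Bayes
performance and the choice of priors in parametric and nonparametric
problems. In: Bayesian Statistics 6. Oxford University Press, pp. 27--52.

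\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities:
A Nonasymptotic Theory of Independence. Oxford University Press.

\bibitem[Cho and Saul(2009)]{CS09}
Cho, Y., Saul, L.K., 2009. Kernel methods for deep learning. In: Advances
in Neural Information Processing Systems 22.

\bibitem[Clarke and Barron(1990)]{CB90}
Clarke, B.S., Barron, A.R., 1990. Information-theoretic asymptotics of
Bayes methods. IEEE Transactions on Information Theory 36, 453--471.

\bibitem[Graziani(2026)]{G26}
Graziani, G., 2026. Learning coefficients at exceptional singularities of
fully connected polynomial neural networks. arXiv:2611.25863.

\bibitem[Groemer(1996)]{Groemer}
Groemer, H., 1996. Geometric Applications of Fourier Series and Spherical
Harmonics. Cambridge University Press.

\bibitem[Ho et~al.(2025)]{HTT25}
Ho, K.L.K., Takeishi, Y., Takeuchi, J., 2025. Approximating simple ReLU
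networks based on spectral decomposition of Fisher information.
arXiv:2505.17907.

\bibitem[Nagayasu and Watanabe(2023)]{NW23}
Nagayasu, S., Watanabe, S., 2023. Bayesian free energy of deep ReLU neural
network in overparametrized cases. arXiv preprint.

\bibitem[Pitt(1978)]{Pitt}
Pitt, L.D., 1978. Local times for Gaussian vector fields. Indiana
University Mathematics Journal 27, 309--330.

\bibitem[Rousseau and Mengersen(2011)]{RM11}
Rousseau, J., Mengersen, K., 2011. Asymptotic behaviour of the posterior
distribution in overfitted mixture models. Journal of the Royal
Statistical Society B 73, 689--710.

\bibitem[Takeishi et~al.(2023)]{TIT23}
Takeishi, Y., Iida, M., Takeuchi, J., 2023. Approximate spectral
decomposition of Fisher information matrix for simple ReLU networks.
Neural Networks 164, 691--706.

\bibitem[Takeuchi et~al.(2025)]{TTMMHN25}
Takeuchi, J., Takeishi, Y., Murata, N., Mimura, K., Ho, K.L.K., Nagaoka,
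H., 2025. Neural tangent kernels and Fisher information matrices for
simple ReLU networks with random hidden weights. arXiv preprint.

\bibitem[Wang and Yang(2026)]{WY26}
Wang, C., Yang, Y., 2026. PAC-Bayes bounds for Gibbs posteriors via
singular learning theory. arXiv:2604.17219.

\bibitem[Watanabe(2009)]{W09}
Watanabe, S., 2009. Algebraic Geometry and Statistical Learning Theory.
Cambridge University Press.

\bibitem[Watanabe(2026)]{W26}
Watanabe, S., 2026. A statistical difference between single-layer learning
and hierarchical learning in wide neural networks. arXiv:2607.23397.

\end{thebibliography}

\end{document}
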